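\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Worst-Case Rate of Every Momentum Sequence in\\ Monotone Forward-Backward Accelerated Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated forward-backward methods are usually analyzed one family of momentum coefficients at a time. We treat all sequences $\beta_k\in[0,1]$ at once. At the critical step size $s=1/L$, on strongly convex problems with large condition number $\kappa$, we determine the worst-case error of the monotone methods \texttt{M-NAG} and \texttt{M-FISTA} up to constants in the exponent. After $N$ steps the exponent is
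\[
W_N=\frac1\kappa\sum_{k<N}\Big(1-\beta_k+\frac{\beta_k}{\kappa}\Big)\sigma_k^2,
\qquad \sigma_1=1,\quad \sigma_{k+1}=\min\{\sqrt\kappa,\,1+\beta_k\sigma_k\}.
\]
The upper bound comes from a Lyapunov function built from objective values alone. For the lower bound we construct, for any given sequence, a smooth strongly convex function on which the iteration converges this slowly and yet passes the function-value test and the gradient restart test at every step. The lower bound therefore applies to every safeguard or restart rule triggered by these tests. In particular, no such rule attains the optimal complexity $O(\sqrt\kappa\log(1/\epsilon))$ without knowing $\kappa$, however its momentum sequence in $[0,1]$ is designed. Over the range $\kappa\le\bar\kappa$, the smallest possible loss in the linear rate is a factor of order $\log\bar\kappa$.
\end{abstract}

\section{Introduction}

Consider the problem
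\[
\min_{x\in\R^d}\ \Phi(x)=f(x)+g(x),
\]
where $f$ is $L$-smooth and $\mu$-strongly convex and $g$ is convex. Write $\kappa=L/\mu$, and let $P_s$ be the proximal gradient step with $s=1/L$. Iterating $P_s$ reaches relative accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ steps. Nesterov's method (\texttt{NAG})~\cite{Nes} and its proximal version \texttt{FISTA}~\cite{BTa} add momentum. Starting from $y_0=x_0$, they iterate
\begin{equation}\label{plain}
x_k=P_s(y_{k-1}),\qquad y_k=x_k+\beta_k(x_k-x_{k-1}).
\end{equation}
Tuning $\beta_k$ to $\kappa$ gives the optimal complexity $O(\sqrt\kappa\log(1/\epsilon))$.

In practice $\mu$ is seldom known. One then fixes a sequence $\beta$ and reacts when the iteration stops going downhill. One reaction is to restart~\cite{OC,GB}. Another is to reject the step, which gives the monotone scheme of Beck and Teboulle~\cite{BTb}:
\begin{equation}\label{mono}
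\left\{\begin{aligned}
&z_{k-1}=P_s(y_{k-1}),\\
&x_k=z_{k-1}\ \text{ if }\Phi(z_{k-1})\le\Phi(x_{k-1}),\qquad x_k=x_{k-1}\ \text{ otherwise},\\
&y_k=x_k+\beta_k(x_k-x_{k-1})+\gamma_k(z_{k-1}-x_k).
\end{aligned}\right.
\end{equation}
We call it \texttt{M-FISTA}-$\beta$, or \texttt{M-NAG}-$\beta$ when $g=0$.

Fu and Shi~\cite{FS} asked how fast these algorithms can converge at $s=1/L$, and whether they can be improved. For the coefficients
\begin{equation}\label{power}
\beta_k=\frac{(k-1)^\alpha}{k^\alpha+rk^{\alpha-1}},\qquad
\gamma_k=\frac{(k-1)^\alpha+r(k-1)^{\alpha-1}}{k^\alpha+rk^{\alpha-1}},\qquad r>2\alpha,
\end{equation}
they proved the rate $O(1/k^{2\alpha})$. A bound for one family leaves open what another family might achieve. A full answer has to address two questions.
\begin{tcolorbox}
\begin{itemize}
\item What is the worst-case rate of an \emph{arbitrary} momentum sequence?
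\item Can some sequence, helped by a monotonicity or restart test, attain the optimal rate for all $\kappa$ at once?
\end{itemize}
\end{tcolorbox}

\subsection{Motivation: the work done by friction}

Think of a particle pushed by a unit force, which keeps the fraction $\beta_k$ of its speed at step $k$ and may not move faster than $\sqrt\kappa$. Its speed is
\begin{equation}\label{sigma}
\sigma_1=1,\qquad \sigma_{k+1}=\min\{\sqrt\kappa,\ 1+\beta_k\sigma_k\}.
\end{equation}
The ratio $\sigma_k^2/\kappa$ models the share of the algorithm's energy that is kinetic. The momentum step removes a fraction of order $1-\beta_k$ of this share, and the gradient step removes a further fraction $1/\kappa$. This suggests the quantity
\begin{equation}\label{work}
W_N(\kappa)=\sum_{k=1}^{N-1}\omega_k,\qquad
\omega_k=\Big(1-\beta_k+\frac{\beta_k}{\kappa}\Big)\frac{\sigma_k^2}{\kappa},
\end{equation}
which we call the \emph{friction work} of $\beta$. For example, $W_N$ grows like $N/\kappa$ when $\beta_k\equiv0$ or $\beta_k\equiv1$, and like $N/\sqrt\kappa$ when $\beta_k\equiv1-1/\sqrt\kappa$.

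\subsection{Overview of contributions}

Let $\err_N(\kappa)$ be the worst-case relative objective gap after $N$ steps. For every $\beta\in[0,1]^{\mathbb N}$, every $N$ and every $\kappa\ge\kappa_0$, we prove that the monotone methods satisfy
\begin{equation}\label{main}
\exp\big(-C(1+W_N(\kappa))\big)\ \le\ \err_N(\kappa)\ \le\ \exp\big(-\theta W_N(\kappa)/350\big).
\end{equation}
Here $C$ and $\kappa_0$ are absolute constants. The number $\theta$ comes from condition~\eqref{gamma} on $\gamma_k$, and equals $1$ when $\gamma_k=\beta_k$.

\begin{itemize}
\item[(\textbf{I})] The upper bound (Theorem~\ref{upper}) needs no regularity of $\beta$. It does need the comparison step: for some sequences, removing that step degrades the complexity from order $\sqrt\kappa$ to order $\kappa$ or worse.
\item[(\textbf{II})] The lower bound (Theorem~\ref{lower}) holds on a smooth function on which neither the function-value test nor the gradient test ever fires. It therefore holds whatever a method would do after a failed test. Up to constants in the exponent, no reaction to these tests is better than~\eqref{mono}.
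\item[(\textbf{III})] Without knowledge of $\kappa$, a linear rate of order $\psi(\kappa)$, with $\psi$ nonincreasing, is attainable by such methods if and only if $\int^\infty\psi(\kappa)\kappa^{-1/2}d\kappa<\infty$ (Theorem~\ref{price}). The optimal rate $\psi=\kappa^{-1/2}$ fails this condition, so the second question has a negative answer.
\end{itemize}

\subsection{Related works and organization}

For the classical coefficients and unknown $\mu$, linear convergence was proved by Li, Shi and Yuan~\cite{LSY} for $s<1/L$ and by Bao, Chen and Li~\cite{BCL}, who also treat $s=1/L$. The monotone case was studied in~\cite{FS24,FS}. Attouch and Cabot~\cite{AC} gave upper bounds for~\eqref{plain} under structural conditions on the sequence. More recently, Li and Wang~\cite{LW} proved linear convergence for every constant $\beta\in[0,1)$, and Pokutta and Stellato~\cite{PS} found the exact asymptotic rate of Nesterov's tuned constant momentum. Compared with such results, \eqref{main} gives up sharp constants but is two-sided and covers every sequence.

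When $\mu$ is unknown, mixing restart periods of many lengths loses only logarithmic factors~\cite{RA,FQ,ACN}. The schedule in Section~\ref{sec:price} borrows this idea. Restart rules that use the \emph{sizes} of successive decreases attain the optimal order~\cite{AKL,ACDLR}. Our lower bound shows that the \emph{signs} of these decreases do not suffice.

Arjevani and Shamir~\cite{AS} studied lower bounds for methods with predetermined coefficients through their residual polynomials on quadratics. Ma and Zhang~\cite{MZ} proved a lower bound for the heavy-ball method with arbitrary predetermined schedules. These models do not include methods that react to tests. Our hard function is a smoothed maximum of quadratics, a device taken from convex interpolation~\cite{THG,DT}. Its main component is a discrete version of a screw line in Hilbert space~\cite{vNS}.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of~\eqref{main}. Section~\ref{sec:price} treats unknown $\kappa$, and Section~\ref{sec:end} lists what remains open.

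\section{Preliminaries}\label{sec:prelim}

Let $\mathcal S^1_{\mu,L}(\R^d)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We take $f\in\mathcal S^1_{\mu,L}(\R^d)$ and $g$ closed, proper and convex, and denote the minimizer of $\Phi$ by $x^\star$. Dividing $\Phi$ by $L$ does not change the iterates, so from now on
\[
L=s=1,\qquad \mu=1/\kappa,\qquad
P_s(y)=\arg\min_z\Big\{g(z)+\tfrac12\|z-y+\nabla f(y)\|^2\Big\}.
\]
Put $\Delta_k=\Phi(x_k)-\Phi(x^\star)$. Then $\err_N(\kappa)$ is the supremum of $\Delta_N/\Delta_0$ over all dimensions, problems and starting points with $0<\Delta_0<\infty$. All our statements hold whether or not the supremum is restricted to $g=0$.

We use two standard facts.

\begin{lemma}[Fundamental inequality; see~\cite{LSY,Beck}]
For all $x,y$ and $z=P_s(y)$,
\begin{equation}\label{fund}
\Phi(z)-\Phi(x)\le\frac{1-\mu}{2}\|y-x\|^2-\frac12\|z-x\|^2 .
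\end{equation}
\end{lemma}

\begin{lemma}[Moreau envelope; see~{\cite[Chapters 5 and 6]{Beck}}]\label{moreau}
Let $H$ be closed, proper and $m$-strongly convex. Then $f(y)=\min_z\{H(z)+\frac12\|z-y\|^2\}$ is $1$-smooth and $\frac{m}{1+m}$-strongly convex. Moreover, $y-\nabla f(y)=x$ if and only if $y-x\in\partial H(x)$.
\end{lemma}

Throughout, $\beta_k\in[0,1]$, and $\beta_0=\sigma_0=0$. For the upper bound we assume that a rejected step is damped comparably to an accepted one:
\begin{equation}\label{gamma}
\beta_k\le\gamma_k\le1-\theta(1-\beta_k)\qquad\text{for some }\theta\in(0,1].
\end{equation}
This holds with $\theta=1/3$ for the original \texttt{M-FISTA}. It holds with $\theta=1/(\alpha+r)$ for~\eqref{power} when $\alpha\ge1$, because then $1-\gamma_k\ge\frac1{k+r}$ and $1-\beta_k\le\frac{\alpha+r}{k+r}$.

The lower bound concerns a larger class of methods.

\begin{defn}[Descent-tested method]
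On a smooth problem, step $k$ \emph{passes the descent tests} if
\begin{equation}\label{tests}
f(x_k)<f(x_{k-1})\qquad\text{and}\qquad\ip{\nabla f(y_{k-1})}{x_k-x_{k-1}}<0 .
\end{equation}
A method is \emph{descent-tested with sequence $\beta$} if it follows~\eqref{plain} as long as all steps pass. After the first failure it may behave arbitrarily.
\end{defn}

Examples are~\eqref{plain} itself, \eqref{mono} with any $\gamma$, and the function and gradient restart schemes of~\cite{OC} run on any sequence. Any deterministic rule that computes $\beta_k\in[0,1]$ from $k$ and the past test outcomes is also descent-tested.

\section{Lyapunov analysis for arbitrary momentum}\label{sec:upper}

\subsection{Construction of the Lyapunov function}

Consider~\eqref{mono} under~\eqref{gamma}. Let $v_0=0$ and $v_k=z_{k-1}-x_{k-1}$. Then $y_k=x_k+\nu_kv_k$, where $\nu_k=\beta_k$ after an accepted step, $\nu_k=\gamma_k$ after a rejected one, and $\nu_0=0$. Put
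\[
\zeta_k=(1-\mu)\nu_k,\qquad \rho_k=(1-\mu)\big(1-\theta(1-\beta_k)\big),
\]
so that $(1-\mu)\beta_k\le\zeta_k\le\rho_k$.

\begin{itemize}
\item[(\textbf{I})] \textbf{Stored energy.} Apply~\eqref{fund} with $y=y_k$ and $x=x_k$. Since $\Phi(x_{k+1})\le\Phi(z_k)$,
\[
\Delta_{k+1}+\tfrac12\|v_{k+1}\|^2\le\Delta_k+\tfrac12\rho_k\|v_k\|^2 .
\]
We replace the kinetic energy by the solution of the corresponding equality:
\[
R_0=0,\qquad R_{k+1}=\rho_kR_k+\Delta_k-\Delta_{k+1}.
\]
Induction and the monotonicity of $\Delta_k$ give, respectively,
\begin{equation}\label{R}
\tfrac12\|v_k\|^2\le R_k,\qquad R_{k+1}\ge\rho_kR_k .
\end{equation}
The Lyapunov function is $\E_k=\Delta_k+R_k$. It satisfies the identity
\begin{equation}\label{E}
\E_{k+1}=\E_k-(1-\rho_k)R_k .
\end{equation}

\item[(\textbf{II})] \textbf{Momentum toward the minimizer.} Let $M_k=\ip{x^\star-x_k}{v_k}$. Strong convexity gives $\|x_k-x^\star\|^2\le2\kappa\Delta_k$, so
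\begin{equation}\label{Mbound}
|M_k|\le2\sqrt{\kappa\E_kR_k}.
\end{equation}
Apply~\eqref{fund} with $y=y_k$ and $x=x^\star$, expand both squares around $x_k$, and drop the term $-\frac\mu2\|x_k-x^\star\|^2$. This gives
\[
\Delta_{k+1}\le-\zeta_kM_k+\tfrac12\rho_k\|v_k\|^2+\ip{x^\star-x_k}{v_{k+1}}-\tfrac12\|v_{k+1}\|^2 .
\]
Since $x_{k+1}-x_k\in\{0,v_{k+1}\}$, the inner product is at most $M_{k+1}+\|v_{k+1}\|^2$. With~\eqref{R} we obtain
\begin{equation}\label{M}
M_{k+1}\ge\zeta_kM_k+\E_{k+1}-3R_{k+1}.
\end{equation}
\end{itemize}

By~\eqref{M}, $M_k$ builds up while the stored energy is small, and by~\eqref{Mbound} this forces the stored energy to grow.

\begin{lemma}\label{share}
For every $k\ge1$, \ $R_k\ge\dfrac{\sigma_k^2}{350\,\kappa}\,\E_k$.
\end{lemma}

\begin{proof}
Assume $\E_k>0$ and let $\varrho=R_k/\E_k$. If $\varrho\ge1/6$, the claim follows from $\sigma_k^2\le\kappa$. Otherwise let $p$ be the last index in $[1,k)$ with $R_p\ge\E_p/6$, or $p=0$ if there is none. Put
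\[
\Pi=\zeta_p\cdots\zeta_{k-1},\qquad S=\sum_{i=p+1}^k\zeta_i\cdots\zeta_{k-1},
\]
where an empty product is $1$. If $p=0$ then $\Pi=0$. If $p\ge1$ then $\Pi R_p\le R_k$ by~\eqref{R}, while $R_p\ge\E_k/6$ and $|M_p|\le2\sqrt{6\kappa}\,R_p$. In both cases
\[
\Pi\le6\varrho,\qquad \Pi|M_p|\le2\sqrt{6\kappa}\,R_k .
\]
For $p<i\le k$ we have $\E_i-3R_i\ge\E_i/2\ge\E_k/2$. Iterating~\eqref{M} gives $M_k\ge\Pi M_p+S\E_k/2$. By~\eqref{Mbound} and $6\varrho<1$,
\[
S\le4\sqrt{\kappa\varrho}+4\sqrt{6\kappa}\,\varrho\le8\sqrt{\kappa\varrho}.
\]
Finally, $\mu\sigma_i\le1$ implies $\sigma_{i+1}\le2+\zeta_i\sigma_i$. Hence
\[
\sigma_k\le2S+\Pi\sqrt\kappa\le(16+\sqrt6)\sqrt{\kappa\varrho},
\]
and $(16+\sqrt6)^2<350$.
\end{proof}

\subsection{Convergence of M-NAG-$\beta$ and M-FISTA-$\beta$}

\begin{theorem}\label{upper}
For every $\beta\in[0,1]^{\mathbb N}$ and every $\gamma$ satisfying~\eqref{gamma}, the iterates of~\eqref{mono} obey
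\[
\Delta_N\le\Delta_0\exp\big(-\theta W_N(\kappa)/350\big),\qquad N\ge1 .
\]
\end{theorem}

\begin{proof}
We have $1-\rho_k=\mu+(1-\mu)\theta(1-\beta_k)\ge\theta(1-\beta_k+\mu\beta_k)$. By~\eqref{E} and Lemma~\ref{share}, $\E_{k+1}\le(1-\theta\omega_k/350)\E_k$. It remains to note that $\E_1=\Delta_0$ and $\Delta_N\le\E_N$.
\end{proof}

\begin{remark}[The comparison step is needed]
Let $\kappa\ge9$ and $\ell=\lceil\sqrt\kappa\rceil$. Take $\beta_k=\gamma_k=0$ when $\ell$ divides $k$, and $\beta_k=\gamma_k=1$ otherwise. Then $W_N\ge\lfloor(N-1)/\ell\rfloor$, so~\eqref{mono} has the optimal complexity. Now run~\eqref{plain} on $f(x)=\frac12\sin^2(\pi/\ell)\,x^2$, which lies in $\mathcal S^1_{\mu,1}(\R)$. For $k\le\ell$ we get $x_k=x_0\cos^k(\pi/\ell)\cos(k\pi/\ell)$. When $\ell$ divides $N$, the relative gap is therefore $\cos^{2N}(\pi/\ell)=e^{-O(N/\kappa)}$.
\end{remark}

\begin{remark}[Quadratic growth]
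Suppose that $f$ is only convex and that $\Phi-\min\Phi\ge\frac1{2\kappa}\operatorname{dist}(\cdot,X^\star)^2$, where $X^\star$ is the set of minimizers and $\kappa\ge1$. Use~\eqref{fund}, $\zeta_k$ and $\rho_k$ with $\mu=0$, and at step $k$ take for $x^\star$ the projection of $x_k$ onto $X^\star$. The map $x\mapsto x-\operatorname{proj}_{X^\star}x$ is nonexpansive, so~\eqref{M} still holds. The theorem follows with $\sum_{k<N}(1-\beta_k)\sigma_k^2/\kappa$ in place of $W_N$.
\end{remark}

\section{Slow trajectories that pass every descent test}\label{sec:lower}

\begin{theorem}\label{lower}
There are absolute constants $C$ and $\kappa_0$ with the following property. For every $\beta\in[0,1]^{\mathbb N}$, $\kappa\ge\kappa_0$ and $N\ge1$, there exist $d$, $f\in\mathcal S^1_{1/\kappa,1}(\R^d)$ and $x_0$ such that the first $N$ steps of~\eqref{plain} pass the tests~\eqref{tests} and
\[
\Delta_N\ge\Delta_0\exp\big(-C(1+W_N(\kappa))\big).
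\]
The same lower bound therefore holds for every descent-tested method with sequence $\beta$.
\end{theorem}

We first design the trajectory and then find a function that produces it. The trajectory is a relay of components in orthogonal spaces, each smaller than its predecessor by a fixed factor. Each component starts from rest and ends against a wall. Its start violates convexity, but the preceding component is still moving at that time and compensates.

Each handover costs a constant factor in the objective gap, so we may use only $O(1+W_N)$ components. Where the friction work is substantial, a straight \emph{fall} suffices. A long stretch with little friction work must be crossed by a single component. For this we use a travelling \emph{pulse}, which keeps its kinetic energy and never returns near an earlier position.

\subsection{A clock adapted to the momentum}

Let $\eta\in(0,1/4]$ be a small absolute constant, fixed in Section~\ref{sec:pulse}. Let $n\ge1/\eta$ be real and $\lambda=1/n^2$. At the end $n$ will be a constant multiple of $\sqrt\kappa$. We set $\beta_k=0$ for $k\ge N$, which does not affect $x_0,\dots,x_N$. Define
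\[
u_0=0,\qquad u_k=\min\{1/n,\ \lambda+\beta_{k-1}u_{k-1}\},\qquad
\tau_k=\sum_{i\le k}u_i,\qquad \pi_{ik}=\beta_i\cdots\beta_{k-1},
\]
with $\pi_{kk}=1$. In this section $\omega_k$ is computed with $n^2$ in place of $\kappa$, that is,
\[
\omega_k=(1-\beta_k+\lambda\beta_k)(nu_k)^2\ \ge\ \max\{(1-\beta_k)(nu_k)^2,\ u_k^2\}.
\]
We write $W(a,b]$ for the sum of $\omega_k$ over $a<\tau_k\le b$.

\begin{lemma}\label{clock}\leavevmode
\begin{itemize}
\item[(i)] If $\mathcal I\subset\{1,\dots,k\}$ and the numbers $\tau_i$, $i\in\mathcal I$, lie in an interval of length $h$, then $\lambda\sum_{i\in\mathcal I}\pi_{ik}\le(h+2)u_k$.
\item[(ii)] If $p=0$ or $\tau_k-\tau_p\ge1$, then $u_k\le2\lambda\sum_{i=p+1}^k\pi_{ik}$.
\item[(iii)] Let $a\ge0$, $W(a,b]\le\eta$ and $I=\{k:a+1\le\tau_k\le b\}$. Then $(nu_k)^2\ge1/2$ on $I$, $|I|\le2\eta n^2$, and $\pi_{ik}\ge1/2$ for $i\le k$ in $I$.
\end{itemize}
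\end{lemma}

\begin{proof}
Call $i$ \emph{capped} if $u_i=1/n$. The numbers $u_i-\beta_{i-1}u_{i-1}$ lie in $[0,\lambda]$, and they equal $\lambda$ when $i$ is not capped.

(i) Since $\sum_{i=1}^k(u_i-\beta_{i-1}u_{i-1})\pi_{ik}=u_k$, the uncapped indices contribute at most $u_k$. At most $hn+1$ indices of $\mathcal I$ are capped, and each contributes $u_i\pi_{ik}/n\le u_k/n$.

(ii) Let $S=\sum_{i=p+1}^k\pi_{ik}$. Then $u_k\le\lambda S+\pi_{pk}u_p$, and the last term vanishes if $p=0$. Otherwise $k-p\ge n$, so $S\ge n\pi_{pk}$ and $\pi_{pk}u_p\le\lambda S$.

(iii) For uncapped $i$ we have $u_i^2-\beta_{i-1}^2u_{i-1}^2\ge\lambda u_i$, and hence
\[
(nu_i)^2\ge(nu_{i-1})^2-2\omega_{i-1}+u_i .
\]
Let $k\in I$, and let $i_0$ be the first index with $\tau_{i_0}>a$. If some index of $[i_0,k]$ is capped, summing from the last such index gives $(nu_k)^2\ge1-2\eta$. If none is, we start from $(nu_{i_0})^2\ge u_{i_0}$ and get $(nu_k)^2\ge\tau_k-\tau_{i_0-1}-2\eta\ge1-2\eta$. This proves the first claim. It implies $\lambda|I|\le2\eta$ and $\sum_{k\in I}(1-\beta_k)\le2\eta$, which give the other two.
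\end{proof}

\subsection{Components, and the fall}

A \emph{window} is an interval $(a,b]$ with integer endpoints, $a\ge-2$ and $b\ge a+5$. An index $k\ge1$ is \emph{active} if $a<\tau_k\le b$. Let $K$ be the last active index, so that $\tau_K>b-1/n$.

A \emph{component} on this window consists of points $X_k$ in a Euclidean space and nonincreasing values $h_k$, $k\ge0$, both of which change only at active indices. Put $V_0=0$ and $V_k=X_k-X_{k-1}$, and for $k,l\ge1$ define
\[
G_k=\begin{cases}\beta_{k-1}V_{k-1}-V_k,&k\le K,\\0,&k>K,\end{cases}
\qquad B_{kl}=h_l-h_k-\ip{G_k}{X_l-X_k}.
\]
Thus $G_k$ is the gradient that produces the motion, and $B_{kl}$ is the slack in the convexity inequality. We measure it against
\[
t_{kl}=\min\{1,|\tau_k-\tau_l|\},\qquad \hat t_{kl}=t_{\min(k,K),\,\min(l,K)}\le t_{kl}.
\]

\begin{lemma}\label{component}
There are absolute constants $0<c_1\le1\le C_1$ such that the following holds. If $b=a+5$, or if $a\ge0$ and $W(a,b]\le\eta$, then the window carries a component satisfying
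\begin{itemize}
\item[(P1)] $\ip{V_K}{X_k-X_K}\le0$ for all $k$;
\item[(P2)] $\ip{G_k}{V_k}+\frac12\|G_k\|^2<0$ for all active $k$;
\item[(P3)] $\|X_k-X_l\|^2\le C_1\hat t_{kl}^{\,2}$ and $B_{kl}\ge-C_1\lambda\hat t_{kl}^{\,2}$ for all $k,l\ge1$;
\item[(P4)] $B_{kl}\ge c_1\lambda\hat t_{kl}^{\,2}$ for all $k,l\ge1$ with $\tau_k,\tau_l\ge a+2$.
\end{itemize}
\end{lemma}

If $k\le K<l$, then $B_{kl}=B_{kK}$. If $k>K$, then $B_{kl}=h_l-h_K\ge0$. It therefore suffices to check (P3) and (P4) for $k,l\le K$, together with
\begin{equation}\label{end}
h_l-h_K\ge c_1\lambda t_{lK}^2\qquad(1\le l\le K,\ \tau_l\ge a+2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{component} when $b=a+5$]
Let $\chi$ vanish up to $a$, rise linearly to $1$ at $a+2$, and then decrease linearly to $1/2$ at $a+5$. Put $F_k=\lambda\chi(\tau_k)$ and $\bar F_k=(F_{k-1}+F_k)/2$. The \emph{fall} is the component in $\R$ with $X_0=h_0=0$ and
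\[
V_k=\beta_{k-1}V_{k-1}+F_k,\qquad h_k=h_{k-1}-\bar F_kV_k\qquad(1\le k\le K).
\]
Since $V_k\ge0$, (P1) holds. For active $k$ we have $G_k=-F_k$ and $V_k\ge F_k>0$. So the expression in (P2) is at most $-F_kV_k/2<0$.

Lemma~\ref{clock}(i) gives $V_k\le7u_k$. If $k$ is active and $\tau_k\ge a+2$, then $V_k\ge u_k/4$. To see this, apply Lemma~\ref{clock}(ii) with $p$ the last index such that $\tau_p\le\max\{a+1,0\}$, and use $F_i\ge\lambda/2$ for $p<i\le k$.

For $k<l\le K$,
\[
B_{kl}=\sum_{i=k+1}^l(F_k-\bar F_i)V_i,\qquad B_{lk}=\sum_{i=k+1}^l(\bar F_i-F_l)V_i .
\]
Each bracket is at most $\lambda t_{kl}$ in absolute value, and $\sum_{i=k+1}^lV_i\le42\,t_{kl}$. This gives (P3). If $\tau_k\ge a+2$, then $\chi$ has slope $-1/6$ on $[\tau_k,\tau_l]$. The trapezoidal rule is exact for linear functions, so both sums are at least $\frac\lambda6\cdot\frac14\cdot\frac12(\tau_l-\tau_k)^2$. This gives (P4). It also gives~\eqref{end}, because $h_l-h_K\ge B_{Kl}$.
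\end{proof}

Summing $F_kV_k/2\ge\lambda u_k/16$ over the active indices with $\tau_k\ge a+2$ shows that a fall also satisfies
\begin{equation}\label{drop}
-\sum_{k\text{ active}}\Big(\ip{G_k}{V_k}+\tfrac12\|G_k\|^2\Big)\ge\frac\lambda8 .
\end{equation}

\subsection{The pulse}\label{sec:pulse}

\begin{proof}[Proof of Lemma~\ref{component} when $a\ge0$ and ${W(a,b]}\le\eta$]
Let $A=750$ and assume $(6A+3)\eta\le1$. All implied constants in this proof are independent of $\eta$.

\medskip\noindent(1) \textbf{The speed.} For $\tau\le b$ define
\[
\chi(\tau)=(1-|\tau-a-1|)_++\frac An\min\{(\tau-a)_+,1\}+\eta(\tau-b+1)_+\ \in[0,2].
\]
The first term launches the pulse, the second keeps it descending, and the third provides~\eqref{end}. For $k\le K$ put
\[
F_k=\lambda\chi(\tau_k),\qquad \delta_0=0,\qquad\delta_k=\beta_{k-1}\delta_{k-1}+F_k,\qquad m_k=\beta_{k-1}\delta_{k-1}\delta_k .
\]
Then $\delta_k=\sum_{i\le k}F_i\pi_{ik}$. By Lemma~\ref{clock}(i), the first and third terms of $\chi$ contribute at most $4u_k$ and $3\eta u_k$. The second contributes at most $3Au_k/n$ from the indices with $\tau_i<a+1$. By Lemma~\ref{clock}(iii), it contributes at most $2A\eta/n\le3A\eta u_k$ from the other indices, if there are any. Hence
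\begin{equation}\label{dup}
\delta_k\le5u_k,\qquad\sum_{k\le K}\delta_k^2\le25\eta .
\end{equation}
At least $n/4$ indices satisfy $a+1\le\tau_i\le a+3/2$, and each has $F_i\ge\lambda/2$. So for active $k$ with $\tau_k\ge a+2$, Lemma~\ref{clock}(iii) gives $\beta_{k-1}\delta_{k-1}\ge1/(16n)$. Therefore
\begin{equation}\label{dlow}
\delta_k\ge u_k/16,\qquad m_k\ge\lambda/256\qquad(k\le K,\ \tau_k\ge a+2).
\end{equation}
We also have
\begin{equation}\label{floor}
6\delta_k^3\le F_k .
\end{equation}
Indeed, if $\tau_k\ge a+1$ then $F_k\ge A/n^3$ and $\delta_k\le5/n$. Before that time $\chi$ is nondecreasing, so $\delta_k\le3\chi(\tau_k)/n$ by Lemma~\ref{clock}(i). Then $6\delta_k^3\le648\chi(\tau_k)/n^3\le F_k$.

\medskip\noindent(2) \textbf{The trajectory.} Let $\varphi$ be the standard Gaussian density. We work with complex functions of $\xi\in\R$ and the real inner product $\ip XY=\operatorname{Re}\int X\bar Y\varphi\,d\xi$. Let $D$ be multiplication by $\mathrm i\xi$, so that $\ip X{DX}=0$. The \emph{pulse} is
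\[
X_k(\xi)=\prod_{i=1}^k\frac1{1-\mathrm i\xi\delta_i}\qquad(0\le k\le K).
\]
These points span a finite-dimensional space. We have $V_k=\delta_kDX_k$. Substituting $X_{k-1}=X_k-\delta_kDX_k$ into the definition of $G_k$ gives the exact formula
\begin{equation}\label{force}
G_k=-F_kDX_k-m_kD^2X_k .
\end{equation}
By~\eqref{dup}, $1-25\eta\xi^2\le|X_k(\xi)|^2\le1$. Consequently
\begin{equation}\label{norms}
\tfrac12<\|DX_k\|^2\le1,\quad\|D^2X_k\|^2\le3,\quad
\|X_k-X_l\|\le5t_{kl},\quad\|DX_k-DX_l\|\le9t_{kl}.
\end{equation}
Let $Q(X)=\frac12\|DX\|^2$ and $q_k=Q(X_{k-1})-Q(X_k)=\frac12\delta_k^2\|D^2X_k\|^2$. The values of the component are defined by $h_0=0$ and
\[
h_k=h_{k-1}-F_k\delta_k\|DX_k\|^2-m_kq_k .
\]

\medskip\noindent(3) \textbf{Properties (P1) and (P2).} For $l\le K$ we have $X_K(\xi)=X_l(\xi)\,\mathbb Ee^{\mathrm i\xi Z}$, where $Z\ge0$ is a sum of independent exponential variables with means $\delta_{l+1},\dots,\delta_K$. Hence
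\[
\ip{DX_K}{X_l-X_K}=\ip{DX_K}{X_l}=\mathbb E\,\Gamma'(Z),\qquad
\Gamma(t)=\int\cos(t\xi)\,|X_l(\xi)|^2\varphi(\xi)\,d\xi .
\]
By Fourier inversion, $\Gamma$ is a positive multiple of the convolution of a Gaussian density with finitely many Laplace densities. A convolution of even log-concave densities is even and log-concave. So $\Gamma'\le0$ on $[0,\infty)$, which proves (P1).

The two terms of~\eqref{force} are orthogonal, so $\ip{G_k}{V_k}=-F_k\delta_k\|DX_k\|^2$. For active $k$, the bounds $0<F_k\le\delta_k$ and $m_k\le\delta_k^2$, together with~\eqref{floor} and~\eqref{norms}, give
\[
\|G_k\|^2\le F_k\delta_k\|DX_k\|^2+3\delta_k^4<2F_k\delta_k\|DX_k\|^2 .
\]
This is (P2).

\medskip\noindent(4) \textbf{The pulse does not return.} We claim that, for an absolute $c_0>0$,
\begin{equation}\label{sep}
Q(X_l-X_k)\ge c_0t_{kl}^2\qquad(k<l\le K,\ \tau_k\ge a+2).
\end{equation}
Let $S=\sum_{i=k+1}^l\delta_i$, so that $S\ge t_{kl}/16$ by~\eqref{dlow}. The phase of $X_l/X_k$ is $\Theta(\xi)=\sum_{i=k+1}^l\arctan(\delta_i\xi)$. On $[1/2,1]$ we have $S/2\le\Theta'\le S$ and
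\[
|X_l-X_k|^2\ge4|X_k||X_l|\sin^2(\Theta/2)\ge2\sin^2(\Theta/2).
\]
The integral of $\sin^2(\vartheta/2)$ over an interval of length $\ell$ is at least $\ell/2-|\sin(\ell/2)|$. The image of $[1/2,1]$ under $\Theta$ has length at least $S/4$. Changing variables gives
\[
\int_{1/2}^1\sin^2\frac{\Theta(\xi)}2\,d\xi\ge\frac1S\Big(\frac S8-\Big|\sin\frac S8\Big|\Big).
\]
The right side is at least a constant times $\min\{1,S^2\}$, and $\xi^2\varphi(\xi)$ is bounded below on $[1/2,1]$. This proves~\eqref{sep}.

\medskip\noindent(5) \textbf{The convexity slack.} Let $k,l\le K$. The sums below run over $\min(k,l)<i\le\max(k,l)$, and the sign is $+$ for $k<l$ and $-$ for $k>l$. Put $T_i=F_iDX_i$. Since
\[
Q(X_l)=Q(X_k)-\ip{D^2X_k}{X_l-X_k}+Q(X_l-X_k),
\]
formula~\eqref{force} gives
\begin{equation}\label{slack}
B_{kl}=m_kQ(X_l-X_k)\ \underbrace{\pm\sum(m_k-m_i)q_i}_{\mathbf I}\ \underbrace{\pm\sum\ip{T_k-T_i}{V_i}}_{\mathbf{II}} .
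\end{equation}

\emph{Term $\mathbf I$.} Write $\delta_i'=\beta_{i-1}\delta_{i-1}\le\min\{\delta_{i-1},\delta_i\}$. Then
\[
m_i=\delta_i'(\delta_i'+F_i)\le\delta_i'(\delta_{i-1}'+F_{i-1}+F_i)\le m_{i-1}+20\lambda u_i .
\]
Also $0\le m_i\le25\lambda$. So within the range of summation, a later value of $m$ exceeds an earlier one by at most $25\lambda t_{kl}$. Each summand of $\mathbf I$ is $q_i$ times an earlier value minus a later value. Moreover, $q_i\le38u_i^2$ for active $i$ and $q_i=0$ otherwise, so
\[
\sum q_i\le38\min\{\eta,|\tau_k-\tau_l|/n\}\le38\eta t_{kl}.
\]
Thus $\mathbf I\ge-950\,\eta\lambda t_{kl}^2$.

\emph{Term $\mathbf{II}$.} Let $\Lambda$ bound the supremum and the Lipschitz constant of $\chi$ between $\tau_k$ and $\tau_l$, as well as $\sum\chi(\tau_i)u_i$. If $|\tau_k-\tau_l|\le1$, then $\|T_k-T_i\|\le10\Lambda\lambda t_{kl}$ by~\eqref{norms}, and $\sum\|V_i\|\le5t_{kl}$. If $|\tau_k-\tau_l|>1$, then
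\[
|\mathbf{II}|\le\|T_k\|\,\|X_l-X_k\|+\sum F_i\delta_i\le7\Lambda\lambda .
\]
In both cases $|\mathbf{II}|\le50\Lambda\lambda t_{kl}^2$. Lemma~\ref{clock}(iii) gives $\sum_{i\in I}u_i\le2\eta n$. Hence we may always take $\Lambda=4$, and we may take $\Lambda=(2A+2)\eta$ when $\tau_k,\tau_l\ge a+2$.

\medskip\noindent(6) \textbf{Conclusion.} The first term of~\eqref{slack} is nonnegative, so step (5) and~\eqref{norms} prove (P3). If $\tau_k,\tau_l\ge a+2$, then~\eqref{dlow} and~\eqref{sep} give
\[
B_{kl}\ge\big(c_0/256-O(\eta)\big)\lambda t_{kl}^2 .
\]
We now fix $\eta$ so small that the bracket is positive, which proves (P4). Finally, if $\tau_l\ge a+2$, then~\eqref{dlow} and $\tau_K>b-1/4$ give
\[
h_l-h_K\ge\frac12\sum_{i=l+1}^KF_i\delta_i\ge\frac{\eta\lambda}{32}\int_{\tau_l}^{\tau_K}(\tau-b+1)_+\,d\tau\ge\frac{\eta\lambda}{256}\,t_{lK}.
\]
This proves~\eqref{end}.
\end{proof}

\subsection{Assembling the objective}

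\begin{proof}[Proof of Theorem~\ref{lower}]
Put $n^2=c_1\kappa/(2C_1)$, and choose $\kappa_0$ so that $n\ge1/\eta$.

\medskip\noindent(1) \textbf{The windows.} Start with $a_1=-2$. Given $a_j$, there are two cases.
\begin{itemize}
\item If $a_j<0$ or $W(a_j,a_j+5]>\eta$, let $b_j=a_j+5$ and use a fall.
\item Otherwise let $b_j$ be the largest integer with $W(a_j,b_j]\le\eta$, and use a pulse.
\end{itemize}
Then set $a_{j+1}=b_j-4\ge a_j+1$. Stop at the first index $J$ with $a_J\ge\tau_N$. For $k>N$ we have $\omega_k=u_k=\lambda$. Hence every $b_j$ is finite, and component $J$ is a fall whose active indices all exceed $N$.

For $3\le j\le J-7$ we have $W(a_j,b_j+1]>\eta$ and $b_j+1=a_{j+1}+5\le a_{j+6}<\tau_N$. No point lies in more than six of the intervals $(a_j,a_{j+6}]$. Therefore
\begin{equation}\label{count}
J\le9+\frac6\eta W_N(n^2)\le9+\frac6\eta\Big(\frac{2C_1}{c_1}\Big)^2W_N(\kappa).
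\end{equation}
The second inequality follows from~\eqref{work}, since $\sigma_k$ is nondecreasing in $\kappa$.

\medskip\noindent(2) \textbf{Strong convexity of the data.} Let $\varepsilon^2=c_1/(8C_1)$ and $m=c_1\lambda/C_1=2/\kappa$. Mark the objects of component $j$ by a superscript $j$, and let $K_j$ be its last active index. In the orthogonal sum of the $J$ spaces, put
\[
x_k=(\varepsilon^jX_k^j)_j,\qquad V_k=(\varepsilon^jV_k^j)_j,\qquad G_k=(\varepsilon^jG_k^j)_j,\qquad h_k=\sum_j\varepsilon^{2j}h_k^j .
\]
We claim that
\begin{equation}\label{interp}
h_l\ge h_k+\ip{G_k}{x_l-x_k}+\frac m2\|x_l-x_k\|^2\qquad(1\le k,l\le K_J).
\end{equation}
The difference of the two sides is $\sum_i\varepsilon^{2i}S_i$, where $S_i=B^i_{kl}-\frac m2\|X^i_l-X^i_k\|^2$. Let $j\le J$ be the largest index with $a_j+2\le\min\{\tau_k,\tau_l\}$. It exists because $a_1=-2$. By (P3) and (P4),
\[
S_i\ge\tfrac12c_1\lambda(\hat t^{\,i}_{kl})^2\quad(i\le j),\qquad S_i\ge-2C_1\lambda t_{kl}^2\quad(i>j).
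\]
If $j=J$ we are done. Otherwise $\min\{\tau_k,\tau_l\}<a_{j+1}+2=b_j-2<\tau_{K_j}-1$, so $\hat t^{\,j}_{kl}=t_{kl}$. The sum is then at least $\varepsilon^{2j}\lambda t_{kl}^2\,(c_1/2-4C_1\varepsilon^2)=0$.

\medskip\noindent(3) \textbf{The function.} Let $\mathcal C$ be the set of all $x=(x^j)_j$ such that $\ip{V^j_{K_j}}{x^j-\varepsilon^jX^j_{K_j}}\le0$ for every $j$. By (P1), it contains every $x_k$. Define $H=+\infty$ outside $\mathcal C$, and
\[
H(x)=\max_{1\le k\le K_J}\Big\{h_k+\ip{G_k}{x-x_k}+\frac m2\|x-x_k\|^2\Big\}\qquad(x\in\mathcal C).
\]
Let $f$ be the Moreau envelope of $H$. Since $m\le1$, Lemma~\ref{moreau} gives $f\in\mathcal S^1_{1/\kappa,1}$. By~\eqref{interp}, $H(x_k)=h_k$ and $G_k\in\partial H(x_k)$ for $1\le k\le K_J$.

Set $y_k=x_k+\beta_kV_k$. Then $y_{k-1}-x_k=G_k+w_k$, where $w_k^j=\varepsilon^j\beta_{K_j}V^j_{K_j}$ if $k=K_j+1$, and $w_k^j=0$ otherwise. The vector $w_k$ is normal to $\mathcal C$ at $x_k$, so $y_{k-1}-x_k\in\partial H(x_k)$. By Lemma~\ref{moreau}, $x_k=y_{k-1}-\nabla f(y_{k-1})$. Thus $x_0,\dots,x_{K_J}$ are exactly the iterates of~\eqref{plain} on $f$.

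\medskip\noindent(4) \textbf{The tests.} We have $f(x_k)\le H(x_k)=h_k$, and
\[
f(x_{k-1})\ge\min_z\Big\{h_k+\ip{G_k}{z-x_k}+\tfrac12\|z-x_{k-1}\|^2\Big\}=h_k-\ip{G_k}{V_k}-\tfrac12\|G_k\|^2 .
\]
Every $k$ with $1\le k\le K_J$ is active for some component, and inactive components have $G^j_k=0$. So (P2) yields
\begin{equation}\label{descent}
f(x_{k-1})-f(x_k)\ge-\ip{G_k}{V_k}-\tfrac12\|G_k\|^2>0 .
\end{equation}
Moreover, $V_k^j=0$ whenever $w_k^j\ne0$. Hence $\ip{\nabla f(y_{k-1})}{V_k}=\ip{G_k}{V_k}<0$. Both tests are passed.

\medskip\noindent(5) \textbf{The gap.} Sum~\eqref{descent} over $N<k\le K_J$, keep only component $J$, and use~\eqref{drop}. This gives $\Delta_N\ge\varepsilon^{2J}\lambda/8$. On the other hand, $\nabla f(x_0)=G_1$ has norm at most $2\lambda$, so
\[
\Delta_0\le\frac\kappa2\|G_1\|^2\le\frac{4C_1}{c_1}\lambda .
\]
Therefore $\Delta_N/\Delta_0\ge\varepsilon^{2J}c_1/(32C_1)$, and~\eqref{count} completes the proof.
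\end{proof}

Theorems~\ref{upper} and~\ref{lower} together establish~\eqref{main}.

\section{Attainable rates when the condition number is unknown}\label{sec:price}

By~\eqref{main}, designing a momentum sequence amounts to making $W_N(\kappa)$ large. The next lemma shows that all condition numbers draw on one budget.

\begin{lemma}\label{budget}
For every $\beta\in[0,1]^{\mathbb N}$, \ $\displaystyle\int_1^\infty W_N(\kappa)\,\frac{d\kappa}{\sqrt\kappa}\le6N$.
\end{lemma}

\begin{proof}
Let $\bar\sigma_1=1$ and $\bar\sigma_{k+1}=1+\beta_k\bar\sigma_k$. Then $\sigma_k\le\min\{\sqrt\kappa,\bar\sigma_k\}$, so
\[
\omega_k\le(1-\beta_k)\min\{1,\bar\sigma_k^2/\kappa\}+1/\kappa .
\]
The integral of the right side against $\kappa^{-1/2}d\kappa$ is at most $4(1-\beta_k)\bar\sigma_k+2$. Finally, $(1-\beta_k)\bar\sigma_k=1+\bar\sigma_k-\bar\sigma_{k+1}$, and the sum of these terms over $k<N$ is at most $N$.
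\end{proof}

Say that a method has \emph{rate} $\psi(\kappa)$ at $\kappa$ if $\limsup_{N\to\infty}N^{-1}\log\err_N(\kappa)\le-\psi(\kappa)$. This allows any prefactor and any initial delay depending on $\kappa$.

\begin{theorem}\label{price}
Let $\psi:[1,\infty)\to[0,\infty)$ be nonincreasing and not identically zero.
\begin{itemize}
\item[(i)] If a descent-tested method whose sequence does not depend on $\kappa$ has rate $\psi(\kappa)$ at every $\kappa\ge\kappa_0$, then $\int_{\kappa_0}^\infty\psi(\kappa)\kappa^{-1/2}d\kappa\le6C$.
\item[(ii)] If this integral is finite, then so is $Z=\sum_{j\ge1}2^j\psi(4^{j-1})$. There is then a single sequence $\beta=\gamma\in\{0,1\}^{\mathbb N}$ for which~\eqref{mono} has rate $\psi(\kappa)/(350Z)$ at every $\kappa\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Theorem~\ref{lower} gives $\psi(\kappa)\le C\liminf_NW_N(\kappa)/N$. Apply Fatou's lemma and Lemma~\ref{budget}.

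(ii) The sum $Z$ is finite by the integral test. A \emph{stage} of length $\ell$ consists of $\ell-1$ coefficients equal to $1$ followed by one equal to $0$. If $\ell\ge\sqrt\kappa$, its last index has $\omega_k=1$.

Write $\psi_j=\psi(4^{j-1})$. For every $j$ with $\psi_j>0$ and every $i\ge1$, take a stage of length $2^j$ and label it $i/\psi_j$. The stages with label at most $t$ have total length at most $Zt$. We can therefore concatenate all stages in order of their labels. The first $N-1$ indices then contain at least $\lfloor(N-1)\psi_j/Z\rfloor$ complete stages of length $2^j$. For $4^{j-1}\le\kappa\le4^j$ this gives $W_N(\kappa)\ge\lfloor(N-1)\psi(\kappa)/Z\rfloor$. Apply Theorem~\ref{upper} with $\theta=1$.
\end{proof}

\begin{corollary}
No descent-tested method with a sequence independent of $\kappa$ has complexity $O(\sqrt\kappa\log(1/\epsilon))$ for all $\kappa$. For $\bar\kappa\ge\kappa_0^2$, let $A(\bar\kappa)$ be the infimum of all $A$ such that one such method has rate $1/(A\sqrt\kappa)$ at every $\kappa\le\bar\kappa$. Then
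\[
\frac{\log\bar\kappa}{12C}\le A(\bar\kappa)\le700\,(1+\log_4\bar\kappa).
\]
\end{corollary}

\begin{proof}
Let $\psi(\kappa)=\kappa^{-1/2}$ for $\kappa\le\bar\kappa$, and $\psi=0$ beyond. Part (i), applied to $\psi/A$, gives $\log(\bar\kappa/\kappa_0)\le6CA$. Part (ii) applies with $Z\le2(1+\log_4\bar\kappa)$. The first assertion follows by letting $\bar\kappa\to\infty$.
\end{proof}

On the whole range of $\kappa$, Theorem~\ref{price} shows that a rate of order $\kappa^{-1/2}(1+\log\kappa)^{-p}$, with $p\ge0$, is attainable exactly when $p>1$.

\section{Conclusion and future work}\label{sec:end}

At the critical step size, the friction work~\eqref{work} determines the worst-case behavior of the monotone forward-backward methods for every momentum sequence in $[0,1]$. The comparison step guarantees convergence at the rate that this quantity predicts, and no other reaction to the descent tests improves the order of the exponent. Choosing the coefficients can bring the rate within a logarithmic factor of the optimal one for all $\kappa\le\bar\kappa$ at once, and no closer.

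Several questions remain open. The constants in~\eqref{main} are far from sharp. The dimension of our hard function grows with $N$, and the descent tests may be more useful in fixed dimension. The hard function also depends on the sequence, so the lower bound does not cover randomized coefficients. Finally, the construction uses $\beta_k\le1$ and $s=1/L$. It would be interesting to know whether coefficients larger than one, which can provoke a failed test on purpose, remove the logarithmic loss.

\end{document}
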